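\documentclass[journal,draftcls,onecolumn,oneside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Vol}{vol}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theorem}{\textbf{Theorem}}
\newtheorem{Lemma}{\textbf{Lemma}}
\newtheorem{Corollary}{\textbf{Corollary}}
\newtheorem{Proposition}{\textbf{Proposition}}

\begin{document}

\title{A Short Proof of the Volume-Based Stable Embedding Theorem for Gaussian Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compressive Sensing relies on random matrices that nearly preserve the lengths of structured signals. A theorem of Shi, Zhang, Li and Wang extends this property from lengths to volumes: a Gaussian matrix nearly preserves the volume of every $d$-dimensional parallelotope lying in one of $L$ given $k$-dimensional subspaces. In this paper we give a short proof of that theorem. We apply a one-variable polynomial inequality, which follows from Newton's interpolation formula, to the classical eigenvalue density of a Wishart matrix. No covering argument, perturbation theory, Gamma function asymptotics or concentration theorem is used. The proof also gives a stronger statement. For $0<\varepsilon<2d$, any $M\geq 16d\varepsilon^{-2}(3dk+\log L+t)+k+1$ measurements keep all log-volume ratios within $\varepsilon$ of their mean with probability at least $1-e^{-t}$, and no lower bound on the volumes is needed. This covers the range of $\varepsilon$ treated in the original proof, and we show that a restriction $\varepsilon=O(d)$ is necessary.
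\end{abstract}

\begin{IEEEkeywords}
stable embedding, union of subspaces, Grassmann manifold, volume, Wishart matrix
\end{IEEEkeywords}

\section{Introduction}

Compressive Sensing (CS) replaces a signal $\bm x\in\mathbb{R}^N$ by a shorter vector of measurements $\bm\Phi\bm x\in\mathbb{R}^M$. Many of its guarantees rest on the inequality
\begin{equation}\label{RIP}
(1-\delta)\|\bm x\|_2^2\leq\|\bm\Phi\bm x\|_2^2\leq(1+\delta)\|\bm x\|_2^2,
\end{equation}
required for every $\bm x$ in the signal model. For sparse vectors this is the Restricted Isometry Property \cite{SimpleProof}, and for a finite union of subspaces it is called stable embedding \cite{UnionSubspace}.

Shi, Zhang, Li and Wang \cite{SZLW} regarded such a union as a finite set in the Grassmann manifold. Their main theorem says that a Gaussian matrix nearly preserves the volumes of all parallelotopes inside the subspaces. Their proof derives a tail bound for one parallelotope from expansions of the Gamma function, covers the parallelotopes by a finite net, and passes from the net to all parallelotopes by singular value perturbation. The last two steps need a lower bound $C_s$ on the volumes, which then enters the constants.

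Earlier, Magen and Zouzias \cite{MagenZouzias} had treated the volumes spanned by small subsets of a finite point set. Later work showed that random projections preserve distances between subspaces \cite{LiGu}\cite{XuLiGu} and individual principal angles \cite{JiaoLiGu}. We know of no later proof of the theorem of \cite{SZLW}. In particular, deducing volume preservation directly from (\ref{RIP}) loses a factor $d$, as Section II-B explains.

The method used here has its closest relatives in random matrix theory. Edelman \cite{Edelman}, Szarek \cite{Szarek}, and Chen and Dongarra \cite{ChenDongarra} bounded singular values of Gaussian matrices through their joint density. Bloom \cite{Bloom} treated such a density as a weighted polynomial in each variable, and applied polynomial inequalities one variable at a time to obtain asymptotic large deviations for outlying eigenvalues. We use the same idea. His inequalities come from potential theory and are of the restricted-range type studied by Mhaskar and Saff \cite{MhaskarSaff}. Our Lemma \ref{LemPoly} is a crude, non-asymptotic inequality of this type with an elementary proof.

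This paper makes three contributions. First, it proves the main theorem of \cite{SZLW} by a short argument whose only quoted random matrix result is the formula for the Wishart eigenvalue density. Second, the same argument removes the parameter $C_s$ and the logarithmic factors in $d$ and $1/\varepsilon$, and gives numerical constants. Third, it shows that the range $\varepsilon=O(d)$, which is also the range treated in the proof in \cite{SZLW}, cannot be enlarged in order.

Bold letters denote vectors and matrices, $\Span(\bm S)$ is the column space of $\bm S$, and $[\bm X,\bm Y]$ is the matrix with the columns of $\bm X$ followed by those of $\bm Y$. Logarithms are natural, and $\psi=\Gamma'/\Gamma$ is the Digamma function. A vector or matrix is \textit{standard Gaussian} if its entries are independent $\mathcal{N}(0,1)$ variables.

Section II collects the background. Section III states and discusses the results, and Section IV proves the embedding theorem and its corollaries. The appendices contain the classical computation of the mean and the proof that the range of $\varepsilon$ is optimal in order.

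\section{Preliminary Background}

\subsection{Volumes in the Grassmann Manifold}

The Grassmann manifold $\text{Gr}(k,N)$ is the set of $k$-dimensional subspaces of $\mathbb{R}^N$. Fix $\mathcal{X}_1,\dots,\mathcal{X}_L\in\text{Gr}(k,N)$ and an integer $1\leq d\leq k$. Let $\mathcal{S}$ be the set of all matrices $\bm S\in\mathbb{R}^{N\times d}$ of rank $d$ such that $\Span(\bm S)\subset\mathcal{X}_i$ for some $i$. The parallelotope spanned by the columns of $\bm S$ has volume $\Vol_d(\bm S)=\sqrt{\det(\bm S^T\bm S)}$.

Throughout, $\bm\Phi\in\mathbb{R}^{M\times N}$ has independent $\mathcal{N}(0,1/M)$ entries, with $M\geq d$, and
\begin{equation}
R(\bm S):=\log\frac{\Vol_d(\bm\Phi\bm S)}{\Vol_d(\bm S)}.
\end{equation}
If $\bm U$ is a fixed matrix with orthonormal columns, then $\sqrt M\,\bm\Phi\bm U$ is standard Gaussian.

\subsection{Stable Embedding of Unions of Subspaces}

This subsection is for comparison only. Inequality (\ref{RIP}) holds on $\bigcup_i\mathcal{X}_i$ with probability $1-e^{-t}$ once $M$ is of order $\delta^{-2}(k+\log L+t)$; see, e.g., \cite[Lemma 2]{XuLiGu} and take a union bound. It implies $|R(\bm S)|\leq\frac d2|\log(1-\delta)|$, so accuracy $\varepsilon$ calls for $\delta$ of order $\varepsilon/d$. This puts $d^2/\varepsilon^2$ in front of $\log L+t$, whereas the theorem of \cite{SZLW} has only $d/\varepsilon^2$ there. To recover the missing factor, one has to show that $d$ singular values are much less likely to deviate together than a single one is.

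\subsection{The Wishart Eigenvalue Density}

Let $\bm G\in\mathbb{R}^{M\times k}$ be standard Gaussian, with $M\geq k$. The eigenvalues $\lambda_1,\dots,\lambda_k$ of $\bm G^T\bm G$, listed in uniformly random order, have a density on $(0,\infty)^k$ proportional to
\begin{equation}\label{Wishart}
\prod_{j<l}|\lambda_j-\lambda_l|\ \prod_{j=1}^k\lambda_j^{(M-k-1)/2}e^{-\lambda_j/2}.
\end{equation}
This is a classical change-of-variables formula; see \cite[Corollary 3.2.19]{Muirhead} or \cite[Lemma 2.2]{ChenDongarra}. Its normalizing constant will not be needed.

\section{Main Results}

\subsection{The Volume-Based Stable Embedding}

\begin{Theorem}\label{MainThm}
For every $\bm S\in\mathcal{S}$,
\begin{equation}\label{Mean}
\mathbb{E}R(\bm S)=A_d:=\frac12\sum_{p=1}^d\Big(\psi[(M-p+1)/2]+\log2-\log M\Big).
\end{equation}
If $0<\varepsilon<2d$, $t>0$ and
\begin{equation}\label{NewBound}
M\geq\frac{16d}{\varepsilon^2}\big(3dk+\log L+t\big)+k+1,
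\end{equation}
then, with probability at least $1-e^{-t}$,
\begin{equation}\label{Embedding}
|R(\bm S)-A_d|\leq\varepsilon\quad\text{for all }\bm S\in\mathcal{S}.
\end{equation}
\end{Theorem}

Together with (\ref{Mean}), the next statement is Theorem 1 of \cite{SZLW}, with explicit values for the constants whose existence is asserted there.

\begin{Corollary}\label{CorOld}
Take any $C\geq6$, $C'\geq1$ and $0<\delta_s\leq d^{-1/2}$. If $0<\varepsilon<d^{3/2}\delta_s(1+C')$, $t>0$ and
\begin{equation}\label{OldBound}
M\geq\frac{4(1+C')^2(1+C)d}{\varepsilon^2}\Big[\log(2L)+d\big(\tfrac32k-1\big)\log(ed)+dk\log\Big\lceil\frac{3(1+C')}{\varepsilon}\Big\rceil+t\Big]+d-1,
\end{equation}
then (\ref{Embedding}) holds with probability at least $1-e^{-t}$.
\end{Corollary}

Three comments compare these statements with \cite{SZLW}.

1) In \cite{SZLW} the matrix $\bm S$ must have unit columns and satisfy $\Vol_d(\bm S)>C_s$, and the constants may depend on $C_s$. All such matrices belong to $\mathcal{S}$, so one choice of constants serves for every $C_s$.

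2) The right side of (\ref{NewBound}) is of order $d\varepsilon^{-2}(dk+\log L+t)$. Thus the logarithms multiplying $dk$ in (\ref{OldBound}) are unnecessary. For $d=1$ we recover the bound for lengths in Section II-B.

3) The statement in \cite{SZLW} describes its constants as depending only on $C_s$, while the proof \cite[Appendix C]{SZLW} chooses $\delta_s<C_s/\sqrt d$. Corollary \ref{CorOld} includes that choice, with $C$ and $C'$ absolute. If the wording is read as requiring $\delta_s$ to be independent of $d$ as well, the statement is false, by the following proposition.

\begin{Proposition}\label{PropRange}
Fix $C,C'>0$ and $d,k,L$, and let $\varepsilon>4(1+C')^2(1+C)d$. For all large $M$ there is a $t>0$ such that (\ref{OldBound}) holds and yet $\mathbb{P}\{|R(\bm S)-A_d|>\varepsilon\}>e^{-t}$ for each $\bm S\in\mathcal{S}$, whatever $N$ and the subspaces are.
\end{Proposition}

The proof is in Appendix \ref{AppRange}. It follows that every valid choice of constants has $\delta_s\leq4(1+C')(1+C)d^{-1/2}$, so the order $d^{-1/2}$ in Corollary \ref{CorOld} is the best possible.

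\subsection{Effect on the Product of Principal Sines}

Let $\bm X,\bm Y$ be bases of subspaces $\mathcal{X},\mathcal{Y}\in\text{Gr}(k,N)$ with $\mathcal{X}\cap\mathcal{Y}=\{0\}$. The product of the sines of their principal angles is \cite{Miao}
\begin{equation}\label{Sines}
\Pi(\mathcal{X},\mathcal{Y})=\frac{\Vol_{2k}([\bm X,\bm Y])}{\Vol_k(\bm X)\Vol_k(\bm Y)}.
\end{equation}
The deduction used for Theorem 2 of \cite{SZLW} now gives the following.

\begin{Corollary}\label{CorSines}
Suppose that $L\geq2$ and $\mathcal{X}_i\cap\mathcal{X}_j=\{0\}$ for $i\neq j$, and put $\bar L=L(L-1)/2$. If $0<\varepsilon<2k$, $t>0$ and
$M\geq32k\varepsilon^{-2}\big(12k^2+\log(2\bar L)+t\big)+2k+1$,
then, with probability at least $1-e^{-t}$,
\begin{equation}
\left|\log\frac{\Pi(\bm\Phi\mathcal{X}_i,\bm\Phi\mathcal{X}_j)}{\Pi(\mathcal{X}_i,\mathcal{X}_j)}-(A_{2k}-2A_k)\right|\leq3\varepsilon\quad\text{for all }i\neq j.
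\end{equation}
\end{Corollary}

\section{Proof of the Main Theorem}

\subsection{Proof of Theorem \ref{MainThm}}

Formula (\ref{Mean}) is classical and is proved in Appendix \ref{AppMean}. For (\ref{Embedding}), put $n=M-k-1$, which is positive by (\ref{NewBound}), and
\[
w(x)=\big(xe^{1-x}\big)^{n/2},\qquad x>0.
\]
The function $\log w$ is concave, and $w\leq w(1)=1$. By (\ref{Wishart}), the rescaled eigenvalues $x_j=\lambda_j/n$ have a density proportional to
\begin{equation}\label{Density}
|\Delta(\bm x)|\prod_{j=1}^kw(x_j),\qquad\Delta(\bm x)=\prod_{j<l}(x_j-x_l).
\end{equation}
The proof has three steps: an inequality in one variable, its application to $d$ eigenvalues, and the passage to volumes.

\subsubsection{Step 1. A Polynomial Inequality}
Replacing the weight $w$ by the wider weight $\sqrt w$ costs a factor that does not depend on $n$.

\begin{Lemma}\label{LemPoly}
Every polynomial $P$ of degree less than $k$ satisfies
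\[
\int_0^\infty|P(x)|\sqrt{w(x)}\,dx\leq8^k\int_0^\infty|P(x)|\,w(x)\,dx.
\]
\end{Lemma}

\begin{IEEEproof}
Let $\theta_j=j/(2k)$. For a polynomial $q$ of degree at most $k$, Newton's forward difference formula with step $1/(2k)$ reads
\[
q(1)=\sum_{r=0}^k\binom{2k}{r}\sum_{j=0}^r(-1)^{r-j}\binom rj q(\theta_j)=:\sum_{j=0}^kc_j\,q(\theta_j),
\]
where $\sum_j|c_j|\leq\sum_{r\leq k}\binom{2k}{r}2^r\leq8^k$. Apply it to $q(\theta)=\theta P(1-\theta+\theta x)$, for which $q(0)=0$ and $q(1)=P(x)$, and write $y_j=1-\theta_j+\theta_jx>0$. Concavity of $\log w$ and $\theta_j\leq1/2$ give $w(y_j)\geq w(x)^{\theta_j}\geq\sqrt{w(x)}$. Hence
\[
|P(x)|\sqrt{w(x)}\leq\sum_{j=1}^k|c_j|\,|P(y_j)|\,w(y_j)\,\theta_j.
\]
Integrate over $x>0$, using $dy_j=\theta_j\,dx$.
\end{IEEEproof}

\subsubsection{Step 2. An Exponential Moment}
The next lemma controls large and small eigenvalues at once.

\begin{Lemma}\label{LemMoment}
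For every $J\subset\{1,\dots,k\}$ with $|J|=d$ and every $0<\eta<1$,
\[
\mathbb{E}\exp\Big(\frac{n\eta}{4}\sum_{j\in J}|\log x_j|\Big)\leq8^{dk}\,e^{nd\eta^2/4}.
\]
\end{Lemma}

\begin{IEEEproof}
In each variable separately, $\Delta$ is a polynomial of degree less than $k$. Applying Lemma \ref{LemPoly} to the variables $x_j$, $j\in J$, one after another, we get from (\ref{Density})
\begin{equation}\label{InverseWeight}
\mathbb{E}\prod_{j\in J}w(x_j)^{-1/2}
=\frac{\int|\Delta(\bm x)|\prod_{j\in J}\sqrt{w(x_j)}\,\prod_{j\notin J}w(x_j)\,d\bm x}{\int|\Delta(\bm x)|\prod_{j}w(x_j)\,d\bm x}\leq8^{dk}.
\end{equation}
For $a=1\pm\eta$, two uses of $\log u\leq u-1$ give
\[
a\log x=a\log(x/a)+a\log a\leq(x-a)+a(a-1)=x-1+\eta^2.
\]
Thus $\eta|\log x|\leq(x-1-\log x)+\eta^2$, that is, $e^{n\eta|\log x|/4}\leq e^{n\eta^2/4}\,w(x)^{-1/2}$. Now use (\ref{InverseWeight}).
\end{IEEEproof}

\subsubsection{Step 3. From Eigenvalues to Volumes}
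Let $\bm U_i\in\mathbb{R}^{N\times k}$ be an orthonormal basis of $\mathcal{X}_i$. The matrix $\bm G_i=\sqrt M\,\bm\Phi\bm U_i$ is standard Gaussian. Write $\bm G_i^T\bm G_i=n\bm V_i\diag(x_{i1},\dots,x_{ik})\bm V_i^T$, with $\bm V_i$ orthogonal and the eigenvalues in uniformly random order, and set
\[
Z=\max_{1\leq i\leq L}\ \max_{|J|=d}\ \sum_{j\in J}|\log x_{ij}|.
\]
By Lemma \ref{LemMoment}, $\mathbb{E}Z$ is finite.

\begin{Lemma}\label{LemVolume}
Almost surely, $|R(\bm S)-A_d|\leq(Z+\mathbb{E}Z)/2$ for all $\bm S\in\mathcal{S}$.
\end{Lemma}

\begin{IEEEproof}
If $\Span(\bm S)\subset\mathcal{X}_i$, write $\bm S=\bm U_i\bm V_i\bm B$ with $\bm B\in\mathbb{R}^{k\times d}$. Let $\bm B_J$ consist of the rows of $\bm B$ indexed by $J$. By the Cauchy--Binet formula,
\[
\Vol_d(\bm S)^2=\sum_{|J|=d}(\det\bm B_J)^2,\qquad
\Vol_d(\bm\Phi\bm S)^2=\Big(\frac nM\Big)^d\sum_{|J|=d}(\det\bm B_J)^2\prod_{j\in J}x_{ij}.
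\]
So $(M/n)^de^{2R(\bm S)}$ is a weighted average of the products $\prod_{j\in J}x_{ij}$, all of which lie in $[e^{-Z},e^Z]$. Therefore $|R(\bm S)-\frac d2\log\frac nM|\leq Z/2$. Taking expectations for one fixed $\bm S$ gives $|A_d-\frac d2\log\frac nM|\leq\mathbb{E}Z/2$. Add the two bounds.
\end{IEEEproof}

To finish, take $\eta=\varepsilon/(2d)$ and $s=n\eta/4$, so that $nd\eta^2/4=n\varepsilon^2/(16d)=s\varepsilon/2$. Condition (\ref{NewBound}) says exactly that $3dk+\log L+t\leq s\varepsilon/2$. Bound the maximum in $e^{sZ}$ by a sum, and use Lemma \ref{LemMoment} and $\binom kd8^{dk}\leq16^{dk}\leq e^{3dk}$:
\[
\mathbb{E}e^{sZ}\leq L\binom kd8^{dk}e^{s\varepsilon/2}\leq e^{s\varepsilon-t}.
\]
Jensen's inequality gives $\mathbb{E}Z\leq\varepsilon$, and Markov's inequality gives $\mathbb{P}\{Z>\varepsilon\}\leq e^{-t}$. By Lemma \ref{LemVolume}, this proves Theorem \ref{MainThm}.

\subsection{Proof of Corollary \ref{CorOld}}

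Put $\varepsilon_0=2\varepsilon/(1+C')$, so that $\varepsilon_0\leq\varepsilon$ and $\varepsilon_0<2d$. The bracket in (\ref{OldBound}) is at least $\frac12dk+\log L+t$, and the factor before it equals $16(1+C)d/\varepsilon_0^2$. Since $1+C\geq7$,
\[
M\geq\frac{16d}{\varepsilon_0^2}\big(3dk+\log L+t\big)+\frac{8d^2k}{\varepsilon_0^2}.
\]
The last term exceeds $2k\geq k+1$, so Theorem \ref{MainThm} applies with $\varepsilon_0$.

\subsection{Proof of Corollary \ref{CorSines}}

Apply Theorem \ref{MainThm} to the $\bar L$ subspaces $\mathcal{X}_i\oplus\mathcal{X}_j$ of dimension $2k$, with $t+\log2$ in place of $t$, once for $d=k$ and once for $d=2k$. Both conclusions hold together with probability at least $1-e^{-t}$. If $\bm X_i$ is a basis of $\mathcal{X}_i$, then by (\ref{Sines}) the logarithm to be estimated equals $R([\bm X_i,\bm X_j])-R(\bm X_i)-R(\bm X_j)$. Each of the three terms is within $\varepsilon$ of its mean.

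\section{Conclusion}

We have given a short proof of the volume-based stable embedding theorem of Shi, Zhang, Li and Wang. The Cauchy--Binet formula reduces all parallelotopes in a subspace to finitely many products of eigenvalues, and one polynomial inequality bounds the exponential moments that control those products. The resulting measurement bound has numerical constants, needs no lower bound on the volumes, and holds on a range of $\varepsilon$ of the largest possible order.

\appendices

\section{Proof of the Expectation Formula}\label{AppMean}

This is the usual argument for Bartlett's decomposition \cite[Section 3.2]{Muirhead}, from which \cite{SZLW} also obtains the mean. Write $\bm S=\bm Q\bm T$, where $\bm Q$ has orthonormal columns and $\bm T\in\mathbb{R}^{d\times d}$ is invertible. The factor $|\det\bm T|$ cancels, so $R(\bm S)=\log\Vol_d(\bm\Phi\bm Q)$. The volume of the standard Gaussian matrix $\sqrt M\,\bm\Phi\bm Q$ is the product of the distances from each column to the span of the earlier ones. Given the earlier columns, the square $\xi_p$ of the $p$th distance has the law $\chi^2_{M-p+1}$. Hence the $\xi_p$ are independent, and
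\begin{equation}\label{Bartlett}
R(\bm S)=\frac12\sum_{p=1}^d\log\frac{\xi_p}{M}.
\end{equation}
Differentiating $\mathbb{E}(\chi_m^2)^u=2^u\Gamma(m/2+u)/\Gamma(m/2)$ at $u=0$ gives $\mathbb{E}\log\chi_m^2=\psi(m/2)+\log2$, and (\ref{Mean}) follows.

\section{Proof of Proposition \ref{PropRange}}\label{AppRange}

Put $K=4(1+C')^2(1+C)$ and let $M\to\infty$. Choose $t$ to give equality in (\ref{OldBound}), so that $t=M\varepsilon^2/(Kd)-O(1)$. Since $\varepsilon>Kd$, we can fix $a$ with $\varepsilon<a<\varepsilon^2/(Kd)$.

By (\ref{Bartlett}), $R(\bm S)-A_d=\frac12\log(\xi_1/M)+Y_M$, where $Y_M$ is independent of $\xi_1$. The law of large numbers and $\psi(x)-\log x\to0$ show that $Y_M\to0$ in probability. The standard Gaussian density on $\mathbb{R}^M$ decreases with the radius, so shrinking a centered ball by the factor $e^{-a}$ keeps at least the fraction $e^{-aM}$ of its measure. With the central limit theorem, this gives
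\[
\mathbb{P}\{\xi_1\leq e^{-2a}M\}\geq e^{-aM}\,\mathbb{P}\{\xi_1\leq M\}=\big(\tfrac12+o(1)\big)e^{-aM}.
\]
Consequently,
\[
\mathbb{P}\{R(\bm S)-A_d<-\varepsilon\}\geq\mathbb{P}\{\xi_1\leq e^{-2a}M\}\,\mathbb{P}\{Y_M<a-\varepsilon\}\geq\big(\tfrac12+o(1)\big)e^{-aM},
\]
which exceeds $e^{-t}$ for large $M$. None of these laws depends on $N$ or $\bm S$.

\end{document}
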